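# Memory-based retrieval with a learned metric under randomly ordered updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory-based reasoner learns its distance function from the database it searches, so every update changes the geometry in which the database is indexed. We show that fast retrieval survives this when updates arrive in random order.

Consider $m$ threshold tests, each applying a fixed continuous formula (built from arithmetic, exp and log) to a bounded number of running sums of $O(\log n)$-bit integers. We prove that over $n$ arbitrary updates in random order, the tests take only $m^2\,\mathrm{polylog}\,n$ distinct joint outcomes in expectation, however the sums are correlated. The exponent 2 is optimal.

For the modified value difference metric with $d$ attributes, $q$ values per attribute and $k$ classes, this gives approximate nearest neighbors under the *current* metric in the query time of a fixed metric. The approximation factor grows by $1+\varepsilon$, and the expected amortized update time by $(dq^2k/\varepsilon)^2\,\mathrm{polylog}\,n$. If the order is random only within batches of $s$ updates, updates cost a further factor $n/s$. Under the Orthogonal Vectors hypothesis this factor is necessary, up to $n^{o(1)}$, for any method with polynomial preprocessing, polynomial dependence on $d$ and query time $n^{1-\Omega(1)}$.

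*Keywords:* Memory-based learning; MBR transform; Value difference metric; Dynamic nearest neighbor search; Random order; Sign patterns

## 1. Introduction

Memory-based reasoning (MBR) answers a query by retrieving similar stored examples. In the framework of Kasif, Salzberg, Waltz, Rachlin and Aha [12], similarity is itself learned. A probabilistic model is fitted to the database, and the *MBR transform* replaces each example by a vector of estimated probabilities. The framework has two attractions: relevance adapts as the database changes, and the transformed examples can be indexed for fast retrieval.

These two attractions conflict. One new example changes the estimated probabilities, and can therefore move every point in the index. In Section 5.1 of [12] the authors pose the incremental maintenance of such an index as an algorithmic challenge, and recommend linear search for changing databases.

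Occasional rebuilding does not preserve the usual guarantee of an index, namely a neighbor within a given factor of the nearest. A stale metric may have small additive error. But the learned distance between two values of an irrelevant attribute fluctuates near zero, where a small additive change is a large relative one. A fair random walk changes sign about $\sqrt n$ times in $n$ steps, and rebuilding that often is expensive.

We show that a learned model keeps returning to states it has been in before. A model described by $m$ tests could in principle pass through $\min(2^m,n+1)$ states. In random order it passes through only about $m^2$ (Theorem 1). The records are arbitrary, and no independence among attributes or margin around the thresholds is assumed. The theorem also applies to attribute rankings, feature selection and learned tree structures.

It therefore suffices to keep one ordinary index for each state encountered (Theorem 2). The overhead is polynomial in the number of learned parameters, so the method is useful when the model is much smaller than the database. We also prove a conditional lower bound (Theorem 3). It shows that the recommendation of [12] is essentially optimal for adversarial orders, and that our dependence on the amount of shuffling is the right one. Earlier work is discussed in Section 8.

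## 2. The dynamic MBR framework

The setting has five components.

(1) The *database* is a multiset of at most $n$ records, where $n\ge2$. An *update* inserts, deletes or replaces one record.

(2) A *statistic* is the sum over the records of an integer-valued function bounded in absolute value by $n^b$, where $b$ is a constant. Counts are the main example.

(3) We fix a *formula* $G(z,\theta)$, where $z\in\mathbb R^\kappa$ and $\theta$ is a real parameter vector of fixed length. It must be continuous in $z$ and definable in the real field with exponentiation. Any everywhere defined, continuous expression in arithmetic operations, max, absolute value, exp and log qualifies. Finitely many formulas can be merged by using a parameter as a selector.

A *test* is a condition $G(z,\theta)\ge0$, where $z$ consists of $\kappa$ statistics and $\theta$ is fixed. Each test may have its own statistics and parameters. The *pattern* of $m$ tests is the vector of their outcomes.

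(4) A *learned metric* has $p$ *weights* $w_r=G(z_r,\theta_r)$ and $m_0$ tests called *switches*. Each weight is always either zero or in $[n^{-b},n^b]$. The distance is

$$\Delta(x,y)=\sum_{r=1}^p\alpha_r(x,y)\,w_r,$$

where the coefficients $\alpha_r(x,y)\ge0$ depend on the database only through the switches. A *$c$-approximate neighbor* of a query is a stored record whose current distance from it is at most $c$ times the minimum.

(5) A stream of updates is *$s$-shuffled*, for $1\le s\le n$, if it consists of consecutive batches of $s$ updates with the following property. Given the database at the start of a batch and the multiset of updates in that batch, all orders of the batch are valid and equally likely. The algorithm knows $s$ but sees the updates one at a time. Queries are arbitrary and may come after any update.

Every stream is 1-shuffled. A sequence of $n$ independent, identically distributed insertions is $n$-shuffled. So is a sliding window of length $n$ over such a source, because the $n$ replacements that renew the window are independent, identically distributed pairs.

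We write $X\lesssim Y$ for $X\le C(\log_2 n)^CY$, where $C$ depends only on $G$ and $b$. Constants in $O(\cdot)$ may depend on the same data. Evaluating a test counts as one operation.

## 3. Value difference metrics

Suppose records have $d$ attributes with at most $q$ values each, and one of $k$ class labels $C_1,\dots,C_k$. The modified value difference metric (MVDM) [6,19] is

$$\Delta(x,y)=\sum_{i=1}^d\sum_{l=1}^k\big|P(C_l\mid x_i)-P(C_l\mid y_i)\big|,$$

where the probabilities are frequencies in the current database. We set them to zero for a value that does not occur.

This is a learned metric with no switches and $p\le dq^2k$ weights, one for each attribute, class and pair of values. Each weight is the function

$$\left|\frac{z_1}{\max(1,z_2)}-\frac{z_3}{\max(1,z_4)}\right|$$

of four counts, and is either zero or in $[n^{-2},1]$. At any fixed time, the MBR transform $x\mapsto(P(C_l\mid x_i))_{i,l}$ turns MVDM into the $\ell_1$ distance on $\mathbb R^{dk}$.

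The same formula covers target encoding [15] of a bounded integer target. It also covers the tree transform of [12], whose coordinates are probabilities of an attribute given its parent and the class.

For fixed $q$ and $k$, the tree itself may be relearned after every update by the Chow–Liu method [3]. A comparison of two empirical mutual informations is a test, since it is a signed sum of terms $z\log|z|$. With a fixed rule for ties, at most $d^4$ such switches determine the tree. Likewise $d^2$ switches determine the ranking of the attributes by information gain.

## 4. Changes versus distinct patterns

We begin with the simplest example. It shows why an index should not be rebuilt at every change, and it sets a limit on what remembering old indexes can achieve.

**Proposition 1.** *Let $z_1,\dots,z_m$ start at zero and receive independent uniform $\pm1$ increments at each of $n$ updates. Each test $z_i\ge0$ changes its outcome $\Omega(\sqrt n)$ times in expectation. If $n\ge2m^2$, the expected number of distinct patterns is $\Omega(m^2)$.*

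**Proof.** Let $1\le j\le t$ and $r=\lceil\sqrt j/2\rceil$. At time $t$, a given walk lies in $[-r,r)$ with probability $\Omega(\sqrt{j/t})$. Its next $j$ increments sum to at least $r$ with probability $\Omega(1)$, and to at most $-r$ with the same probability. So its outcomes at times $t$ and $t+j$ differ with probability $\Omega(\sqrt{j/t})$. Taking $j=1$ and summing over $t$ proves the first claim.

Now consider the times in $[m^2,2m^2]$. By independence, two such times at distance $j$ have the same pattern with probability $e^{-\Omega(\sqrt j)}$. Hence the number $F$ of ordered pairs of these times with equal patterns has expectation $O(m^2)$. By the Cauchy–Schwarz inequality there are at least $m^4/F$ distinct patterns. Jensen's inequality finishes the proof. □

## 5. Theoretical analysis

In this section we prove that no choice of records, statistics or parameters is much worse than the example above.

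**Theorem 1.** *Fix any $m$ tests, any initial database and any multiset of at most $n$ updates. If the updates are applied in uniformly random order, the expected number of distinct patterns is $\lesssim m^2$.*

Each test has a boundary in the space of statistics, and the data may cross that boundary very often. We will charge new patterns to the occasions on which the data come close to the intersection of *two* boundaries. Such an intersection has codimension two, and a random walk rarely approaches it.

### 5.1. Definable sets

The real exponential field is o-minimal [22]. We use two standard consequences [7, Chapters 3 and 4].

(T1) The sets in a definable family have a bounded number of connected components.

(T2) Definable maps do not increase dimension, and a definable subset of $\mathbb R^D$ of dimension less than $D$ has measure zero. If $f:Q\to\mathbb R^2$ is definable, then for almost every $y$ the set $f^{-1}(y)$ is empty or has dimension at most $\dim Q-2$.

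Every set to which we apply (T1) is obtained in bounded dimension from at most two copies of $G$, affine maps, segments and ellipsoids. These sets belong to finitely many definable families determined by $G$.

The first lemma is a standard covering estimate (see [24]). We include its proof.

**Lemma 1.** *Let $Z\subset\mathbb R^D$, with $D\ge2$, belong to a fixed definable family and have dimension at most $D-2$. Let $B$ be an axis-parallel box with all sides at least $T\ge1$, and let $R\ge1$. The number of integer points of $B$ within distance $R$ of $Z$ is $O(R^{2D}\,\mathrm{vol}(B)/T^2)$.*

**Proof.** By (T2), the projection of $Z$ along each axis has measure zero. So we can translate the unit grid until none of its lines meets $Z$.

If $Z$ meets a closed cell, choose a face of that cell of least dimension that meets $Z$. This face has dimension at least two, and $Z$ misses its relative boundary. Its relative interior therefore contains a whole component of the intersection of $Z$ with its affine hull.

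Only $O(R^D\mathrm{vol}(B)/T^2)$ grid flats of dimension at least two pass within $O(R)$ of $B$. By (T1), each contributes $O(1)$ components. Each face belongs to at most $2^D$ cells, and each cell is within distance $R$ of $O(R^D)$ integer points. □

### 5.2. Windows

We may assume $2\le m\le n$, since otherwise Theorem 1 is trivial. Give each test its own block of $\kappa$ coordinates, duplicating statistics if necessary. The initial statistics form a vector $S_0\in\mathbb R^{\kappa m}$. Each update adds an integer vector $v$ with entries at most $2n^b$ in absolute value. We treat these increments as distinct objects even when they are equal as vectors. A *state* is $S_0$ plus the sum of a subset of the increments.

Write test $i$ as $g_i\ge0$, where $g_i$ depends only on block $i$. For a pair $I=\{i,j\}$, let $\pi_I$ be the projection onto the two blocks. Let $Z_I\subset\mathbb R^{2\kappa}$ be the set where $g_i=g_j=0$.

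We add a small positive constant to each $g_i$. There are finitely many states, so for small constants no outcome at a state changes and no $g_i$ vanishes at a state. By (T2) we can choose the constants so that, in addition,

$$Z_I\cap Q=\emptyset\quad\text{or}\quad\dim(Z_I\cap Q)\le\dim Q-2 \tag{1}$$

for every $I$ and each of the finitely many flats $Q=\pi_I(\text{a state}+\text{the span of some increments})$.

To generate the random order, give each increment an independent uniform time $t_v\in[0,1]$, and put

$$S(u)=S_0+\sum_{t_v\le u}v.$$

We first study $u\in[1/4,1/2]$. Let $h_0$ be the largest power of two not exceeding $n^{-3}$. A *window* is a dyadic interval $W=(u,u+h]\subseteq(1/4,1/2]$ with $h\ge h_0$. The windows form a binary tree with at most $n^3$ nodes and $O(\log n)$ levels. Let $\mathrm{ht}(W)$ be the height of $W$, with leaves at height zero. We write $v\in W$ when $t_v\in W$.

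For a number $L$ to be chosen below, define

$$E_W=\Big\{\sum_{v\in W}a_vv:\ \sum_v a_v^2\le1\Big\},\qquad N_W=\{x:\ \pi_Ix\in\pi_IE_W\text{ for every pair }I\},$$

$$K_W=[S(u),S(u+h)]+L\,\mathrm{ht}(W)\,N_W,$$

where the brackets denote a line segment. These sets are compact and convex. Since $E_W\subseteq N_W$, we have $\pi_IN_W=\pi_IE_W$. Thus the projection of $K_W$ onto one or two blocks is the sum of a segment and an ellipsoid, although $K_W$ itself may be complicated.

We say that $W$ *hits* $I$ if $\pi_IK_W$ meets $Z_I$.

### 5.3. Charging patterns to pairs of tests

**Lemma 2.** *There is a choice of $L\lesssim1$ for which the following holds with probability at least $1-2/n$. The number of patterns of $S(u)$ for $u\in[1/4,1/2]$ is $O(m+X)$, where $X$ is the number of pairs $(W,I)$ such that $W$ hits $I$.*

**Proof.** We first show that the sets $K_W$ are nested. Given the increments in $W$,

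$$S(u+h/2)-\tfrac12\big(S(u)+S(u+h)\big)=\tfrac12\sum_{v\in W}\xi_vv, \tag{2}$$

where the $\xi_v$ are independent uniform signs. Let $A$ be the matrix with columns $\pi_Iv$ for $v\in W$, and let $P$ be the orthogonal projection onto its row space. Then $A\xi=AP\xi$, and $P$ has rank at most $2\kappa$. Hoeffding's inequality gives $|P\xi|\le L$ except with probability $n^{-6}$, for some $L=O(\sqrt{\log n})$.

Hence, except with probability $1/n$, the vector (2) lies in $LN_W$ for every window. The segment of a child $W'$ of $W$ is then contained in the segment of $W$ plus $LN_W$. Also $N_{W'}\subseteq N_W$. It follows that $K_{W'}\subseteq K_W$.

Except with probability $1/n$, no leaf contains two increments. Every state that occurs is then an endpoint of the segment of some leaf. We give each leaf two further children, whose sets $K$ are these two single points. Assume both good events from now on.

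Fix a pattern that occurs, written as signs $\sigma_i\in\{\pm1\}$, and let

$$F=\{x:\ \sigma_ig_i(x)\ge0\text{ for all }i\}.$$

The *zero set* of a point $x$ is $\{i:g_i(x)=0\}$. Let $K$ be the set at some node, and suppose that $x\in F\cap K$ has a zero set $J$ that is maximal under inclusion among points of $F\cap K$. Let $\Omega$ be the connected component containing $x$ of

$$K\cap\{g_j=0\text{ for all }j\in J\}. \tag{3}$$

The set $\Omega\cap F$ is closed in $\Omega$. By maximality, each of its points has zero set exactly $J$, so it is also open in $\Omega$. Hence $\Omega\subseteq F$, and $\sigma_ig_i>0$ on $\Omega$ for every $i\notin J$. So $\Omega$ determines the pattern outside $J$.

If $J$ is empty, the set (3) is convex. If $J=\{j\}$, project $K$ onto block $j$. By (T1), the zeros of $g_j$ in this projection form $O(1)$ components. The projection is a continuous map from a compact set and has convex fibers, so each component has a connected preimage. Thus a given node and a given $J$ with $|J|\le1$ account for $O(1)$ patterns.

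Now start at a single-point node where the pattern occurs. There $J=\emptyset$. Move up the tree, choosing at each node a maximal zero set that contains the previous one. Nesting makes this possible.

If $|J|\le1$ at the root, the pattern is one of $O(m)$ possibilities. Otherwise let $W$ be the first node with $|J|\ge2$. Choose a pair $I\subseteq J$ that contains the zero set used at the preceding child. Then $W$ hits $I$, and we charge the pattern to $(W,I)$. There are two choices for the child and three for its zero set, so each $(W,I)$ is charged $O(1)$ times. □

### 5.4. Pairs of tests are rarely hit

For Brownian motion, a window of length $h$ has diameter about $\sqrt h$, and it comes that close to a set of codimension two with probability about $h$. Our increments can have very different sizes and directions. The proof below sets the exceptional ones aside and conditions on them.

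**Lemma 3.** *For each pair $I$ and each window length $h$, the expected number of windows of length $h$ that hit $I$ is $\lesssim1$.*

**Proof.** Project everything by $\pi_I$, drop the projection from the notation, and discard the increments that become zero. A window with no remaining increment cannot hit $I$, because $K_W$ then projects to a single projected state.

*Ordering the increments.* For a set $U$ of increments put $\Sigma_U=\sum_{v\in U}vv^{\mathsf T}$. The *leverage* of $v\in U$ is $v^{\mathsf T}\Sigma_U^+v\le1$, where $+$ denotes the pseudoinverse. Repeatedly remove an increment of largest leverage in the remaining set. Call the removed increments $v_1,v_2,\dots$, and let $\lambda_i$ be the leverage of $v_i$ when it is removed.

At most $2\kappa$ removals lower the rank. By the matrix determinant lemma, every other removal multiplies the product of the nonzero eigenvalues of $\Sigma_U$ by $1-\lambda_i$. Up to sign, this product is a coefficient of the characteristic polynomial of an integer matrix. It is therefore a positive integer, and it is at most $n^{O(1)}$. Considering each run of constant rank, we obtain

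$$\sum_i\lambda_i=O(\log n). \tag{4}$$

The *class* of a window is the largest power of two $\ell\le1/h$ such that the window contains no $v_i$ with $i<\ell$. A given window has class $\ell$ with probability at most $\ell h$. This is trivial when $\ell=1/h$, and otherwise the window must contain one of $v_\ell,\dots,v_{2\ell-1}$.

There are $O(\log n)$ classes, so we fix one. We may assume that $v_\ell$ exists, since otherwise the windows of this class are empty. The expected number of windows of class $\ell$ is at most $\ell$. We may therefore also assume $\ell\ge C(\log_2 n)^C$ for a constant $C$ as large as needed below.

*Heavy and light increments.* Put $\rho=\ell^{-1/2}$, so that $h\le\rho^2$. By (4), some $i\in(\ell/2,\ell]$ has $\lambda_i\lesssim\rho^2$. Call the first $a=i-1$ increments *heavy* and the rest *light*. Then $\ell/2\le a<\ell$, and a window of class $\ell$ contains no heavy increment.

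Let $U$ be the set of light increments, $V$ their span, $e=\dim V\ge1$, and $\mu$ their sum. Choose coordinates on $V$ in which $\Sigma_U$ is the identity. In these coordinates every light increment satisfies $|v|^2\le\lambda_i\lesssim\rho^2$.

Let $H(u)$ be the set of heavy increments that have arrived by time $u$, and put

$$Y(u)=\sum_{v\in U,\ t_v\le u}v-u\mu .$$

By the inequalities of Hoeffding and Bernstein, a given window $W=(u,u+h]$ satisfies

$$|Y(u)|\lesssim1,\quad|Y(u+h)-Y(u)|\lesssim\rho,\quad\sum_{v\in U\cap W}|v|^2\lesssim\rho^2,\quad\big||H(u)|-au\big|\lesssim\sqrt\ell \tag{5}$$

except with probability $n^{-3}$. Windows that violate (5) contribute at most 1 in expectation, and we ignore them. Since $\ell$ is large, we may assume that the third bound in (5) is at most $1/2$.

*Counting the possible hits.* For a set $H$ of heavy increments define

$$Z_H=\Big\{(u',y)\in\mathbb R\times V:\ S_0+\sum_{v\in H}v+u'\mu+y\in Z_I\Big\}.$$

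Since $\mu\in V$, property (1) shows that $Z_H$ is empty or has codimension at least two.

Suppose that $W$ has class $\ell$, satisfies (5) and hits $I$, and let $H=H(u)$. The segment in $K_W$ starts at $S_0+\sum_{v\in H}v+u\mu+Y(u)$ and has displacement $h\mu+Y(u+h)-Y(u)$. The ellipsoid in $K_W$ lies in $V$ and has radius $\lesssim\rho$. So $Z_H$ contains a point $(u',y)$ with $|u'-u|\le h$ and $|y-Y(u)|\lesssim\rho$.

Divide the time coordinate by $h$ and the other coordinates by $\rho$. Let $z$ be an integer point nearest to $Y(u)/\rho$. Then the integer point $(u/h,z)$ is at distance $\lesssim1$ from the rescaled $Z_H$.

For fixed $H$, the last bound in (5) confines $u$ to an interval of length $\lesssim\rho$. The first bound confines each coordinate of $z$ to an interval of length $\lesssim1/\rho$. As $\rho/h\ge1/\rho$, we may apply Lemma 1 with $T=1/\rho$. It shows that $(u,z)$ belongs to a fixed set, determined by $H$, of size

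$$\lesssim(\rho/h)\,\rho^{-e}\,\rho^2. \tag{6}$$

*The probability of each possibility.* Fix $H$, $u$ and $z$. Condition on the set of increments in $W$. This set determines the class of $W$ and whether the third bound in (5) holds. Assume that the class is $\ell$ and that the bound holds. Each increment outside $W$ now precedes the window independently, with probability $\beta=u/(1-h)\in[1/4,1/2]$.

The conditional probability that $H(u)=H$ is at most

$$\omega(H)=\max_{0\le\beta'\le1}\beta'^{\,|H|}(1-\beta')^{a-|H|}.$$

By Stirling's formula,

$$\sum_H\omega(H)\le2+O\Big(\sum_{0<j<a}\sqrt{\frac a{j(a-j)}}\Big)=O(\sqrt a)=O(1/\rho). \tag{7}$$

The vector $Y(u)$ is conditionally independent of $H(u)$. Let $\varphi$ be its conditional characteristic function. Choose $R\lesssim\rho$ larger than $\sqrt e\,\rho$ and larger than the norm of every light increment. For $|\xi|\le1/R$ we have, with an absolute constant $c_0>0$,

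$$|\varphi(\xi)|^2=\prod_{v\in U\setminus W}\big(1-2\beta(1-\beta)(1-\cos\langle\xi,v\rangle)\big)\le\exp\Big(-c_0\sum_{v\in U\setminus W}\langle\xi,v\rangle^2\Big)\le\exp(-c_0|\xi|^2/2).$$

The last step uses that $\Sigma_U$ is the identity and that $\sum_{v\in U\cap W}|v|^2\le1/2$.

Esseen's inequality [20, Chapter 7] states that a random vector in $\mathbb R^e$ lies in any given ball of radius $R$ with probability $O(R^e\int_{|\xi|\le1/R}|\varphi(\xi)|\,d\xi)$. Hence the given $z$ has conditional probability $\lesssim\rho^e$.

Altogether, the triple $(H,u,z)$ arises with probability $\lesssim\ell h\cdot\omega(H)\cdot\rho^e$. Summing with (6) and (7), the expected number of hits in class $\ell$ is

$$\lesssim(\rho/h)\,\rho^{2-e}\cdot\ell h\cdot\rho^{-1}\cdot\rho^e=\ell\rho^2=1.\qquad\square$$

### 5.5. Completing the proof

**Proof of Theorem 1.** There are fewer than $m^2$ pairs and $O(\log n)$ window lengths, so Lemma 3 gives $\mathbb EX\lesssim m^2$. When the conclusion of Lemma 2 fails, there are still at most $n+1$ patterns. Hence the expected number of patterns for $u\in[1/4,1/2]$ is $\lesssim m^2$. This holds for every starting vector and every collection of at most $n$ increments.

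For $\tau=1/4,1/8,\dots$, condition on the set of increments with times at most $4\tau$, and divide those times by $4\tau$. They remain independent and uniform, and $[\tau,2\tau]$ becomes $[1/4,1/2]$. The same bound therefore holds on $[\tau,2\tau]$.

The interval $[1/n,1/2]$ is covered by $O(\log n)$ such intervals, and $[0,1/n]$ contains at most one update in expectation. Reversing time and negating the increments handles $[1/2,1]$. □

By Proposition 1, the factor $m^2$ cannot be improved. Theorem 1 counts exact outcomes. For example, with $q$ and $k$ fixed, the ranking of $d$ attributes by information gain takes $\lesssim d^4$ different values in expectation, even when all the attributes are equally informative.

## 6. The MBR transform for dynamic databases

We now return to retrieval. A *frozen metric* is the learned metric as it stands at one moment. Any dynamic index for frozen metrics can serve as a component of the following construction.

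**Theorem 2.** *Suppose that every frozen metric has a $c$-approximate neighbor index with query time $Q$, update time $U\ge1$ and construction time $O(nU)$. Let $0<\varepsilon\le1$ and $m=m_0+O(p\log n/\varepsilon)$. On an $s$-shuffled stream one can return $(1+\varepsilon)c$-approximate neighbors under the current metric in time $O(Q)$, with expected amortized update time*

$$\lesssim m^2\,(n/s)\,U.$$

*The expected number of indexes stored at any time is $\lesssim m^2$. If the index is randomized, its success probability carries over to updates and queries chosen independently of its coins.*

**Proof.** Put $\gamma=\sqrt{1+\varepsilon}$. For every weight $w_r$, add the tests $w_r\ge n^{-b}\gamma^j$ for all $j\ge0$ with $n^{-b}\gamma^j\le n^b$. Together with the switches, these are $m$ tests.

Suppose that two moments have the same pattern. Then the coefficients $\alpha_r$ agree, the same weights are zero, and the other weights agree within a factor $\gamma$. So all distances agree within a factor $\gamma$. Among the currently stored records, a $c$-approximate neighbor for the earlier metric is therefore a $\gamma^2c$-approximate neighbor for the present one.

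We keep a dictionary from patterns to indexes, and proceed as follows.

(1) At the start of a batch, empty the dictionary and build an index for the current pattern.

(2) After an update, adjust the statistics and apply the update to every stored index, each under its own frozen metric.

(3) Compute the current pattern. If it is new, freeze the current metric and build an index for it.

(4) Send each query to the index of the current pattern.

Suppose that a batch has $M$ distinct patterns. Storing the patterns in a trie, the batch costs $O(M(n+s)U+ms)$. Theorem 1 gives $\mathbb EM\lesssim m^2$. Dividing by $s\le n$ proves the bound. The operations sent to an index do not depend on its coins. □

For MVDM the frozen metrics are $\ell_1$ distances. Christiani [4] gives a fully dynamic structure for $\ell_1$ which, whenever a stored point is within a fixed radius $r$ of the query, finds one within $cr$ with constant probability. For any $\lambda\in[-1,1]$, its expected query and update times are $n^{\rho_Q+o(1)}$ and $n^{\rho_U+o(1)}$ times the dimension, where

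$$\rho_Q=\frac{c(1+\lambda)^2}{(c+\lambda)^2},\qquad\rho_U=\frac{c(1-\lambda)^2}{(c+\lambda)^2}.$$

Nonzero MVDM distances lie in $[n^{-2},2d]$. We use a geometric sequence of radii starting below $n^{-2}/c$, repeat each structure $O(\log n)$ times, and return the closest candidate. Taking $\lambda=0$ or $\lambda=1$, and adjusting $\varepsilon$, gives the following.

**Corollary 1.** *Fix $c>1$ and $\varepsilon>0$. On an $s$-shuffled stream, with updates and queries independent of the algorithm's coins, a $(1+\varepsilon)c$-approximate MVDM neighbor can be returned with probability at least $2/3$ per query. Up to factors $n^{o(1)}\mathrm{poly}(d,q,k)$, the expected costs can be either of the following:*

*(a) query time $n^{1/c}$ and amortized update time $(n/s)\,n^{1/c}$;*

*(b) query time $n^{4c/(c+1)^2}$ and amortized update time $n/s$.*

For independent, identically distributed examples we have $s=n$, and the exponents are those of the fixed metric. The query exponent in (b) is below 1 for every $c>1$.

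## 7. The cost of an adversarial order

In this section we show that the factor $n/s$ in Corollary 1(b) is conditionally optimal.

The *Orthogonal Vectors hypothesis* states that for every $\delta>0$ there is a constant $C$ for which no randomized algorithm solves the following problem in time $O(N^{2-\delta})$. Given two sets $A,B$ of $N$ binary vectors of length $C\log N$, decide whether some $x\in A$ and $y\in B$ have $\langle x,y\rangle=0$. The hypothesis follows from the randomized Strong Exponential Time Hypothesis [23].

**Theorem 3.** *Assume the Orthogonal Vectors hypothesis. Fix $\delta>0$ and an efficiently computable batch size $s=s(n)\le n/4$. Consider MVDM with binary attributes and two classes on $s$-shuffled streams. No data structure has all of the following properties, where factors polynomial in $d$ are allowed in each time bound:*

- *polynomial preprocessing time;*
- *expected amortized update time $n^{1-\delta}/s$ and expected query time $n^{1-\delta}$;*
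- *a finite approximation factor, attained with probability at least $2/3$ per query.*

**Proof.** Let $A,B$ be an instance. We may assume that $B$ does not contain the zero vector. Records consist of a vector, one further *marker* attribute, and a label. For a group $A'\subseteq A$ of at most $n/8$ vectors, store

- $(x,0)$ once with each label, for every $x\in A'$;
- $(\mathbf 1,0)$ with label $-$, and $(\mathbf 1,1)$ with label $+$.

Every value of every vector attribute now occurs equally often with the two labels. To process $y\in B$, add two *helpers*: $(y,1)$ with label $+$, and $(\mathbf 0,1)$ with label $-$.

If $y_i=0$, both values of attribute $i$ occur and remain balanced, so their distance is zero. If $y_i=1$, the value 1 has an excess of positive labels and the value 0 an excess of negative labels, so their distance is positive. The two marker values are at positive distance for the same reason.

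Now query $(\mathbf 0,0)$. The records at distance zero are exactly the records $(x,0)$ with $x\in A'$ and $\langle x,y\rangle=0$. If there is one, any finite approximation must return one, and we can check the answer directly.

To pass from one $y$ to the next we use four batches. The first two delete the old helpers and insert $2s-2$ dummy records. The last two delete the dummies and insert the new helpers. Each batch is valid in every order, so we shuffle it. For large $n$ the database never exceeds $n$ records. Each $y$ thus costs $4s$ updates and one query.

Suppose that preprocessing takes time $n^a\,\mathrm{poly}(d)$, with $a\ge1$. Choose $n=\lceil N^{1/(2a)}\rceil$ and split $A$ into $O(N/n)$ groups. The total expected time is

$$(N/n)\,(n^a+Nn^{1-\delta})\,\mathrm{polylog}\,N\le\big(N^{3/2}+N^{2-\delta/(2a)}\big)\,\mathrm{polylog}\,N.$$

An existing orthogonal pair is found with probability at least $2/3$, and a false pair is never reported. Truncation and repetition give a worst-case time bound of the same order. The saving in the exponent does not depend on $C$, which contradicts the hypothesis. □

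For $s=1$, the theorem says that either updates or queries must cost about as much as a scan of the database.

## 8. Summary of related research

Value difference metrics are due to Stanfill and Waltz [19] and Cost and Salzberg [6]. The explicit transform, and the question of indexing it in a changing database, come from Kasif et al. [12].

Approximate neighbor search under a fixed metric is well developed, including its dynamic versions [4,10,13]. We use it as a black box. The closest work we know on a changing metric is that of Jain, Kulis, Dhillon and Grauman [11], who repair hash codes after each step of an online Mahalanobis learner. Qin, Reddy and Song [17] support updates to a Mahalanobis metric while estimating the distances to all stored points. Neither work bounds the number of distinct metrics encountered.

Several fields measure the cost of maintenance by the number of *changes*. Examples are certificate failures in kinetic data structures [1] and the flip number in robust streaming [2]. Liu, Radunović and Vojnović [14] track a signed sum to relative accuracy in a randomly ordered stream, at a communication cost that grows like $\sqrt n$. Theorem 1 shows that the number of distinct joint outcomes depends only polylogarithmically on $n$. Random update sequences are a familiar model in computational geometry [16].

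Several ingredients of our proof are borrowed. Counting sign patterns through components of zero sets goes back to Warren [21]. Applied to the whole space of statistics, that method gives a bound exponential in the dimension, whereas Lemma 2 applies it along a tree of time intervals and stops at two zeros. The ordering in Lemma 3 follows the outlier removal of Dunagan and Vempala [8], and (4) is the determinant argument used for online leverage scores [5]. The sum (7) is Shtarkov's [18]. Fox, Kwan and Spink [9] use o-minimality to bound the probability that a single random sum lies in a definable set. Theorem 3 adapts the standard connection between orthogonal vectors and partial-match queries [23].

## 9. Conclusion

A model described by $m$ tests on running sums passes through $m^2\,\mathrm{polylog}\,n$ states in expectation when the updates come in random order. A memory-based reasoner can therefore keep learning its metric and still retrieve from an index. For MVDM with $d,q,k=n^{o(1)}$ and batches of size $s$, polynomially sublinear approximate retrieval is possible with amortized update time $(n/s)\,n^{o(1)}$. Under the Orthogonal Vectors hypothesis this exponent is optimal.

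These results concern the cost of following the current metric. We do not claim that doing so improves classification accuracy, and we have not tried to make the logarithmic factors practical. Two cases remain open. The overhead for MVDM grows like $q^4$, so attributes with very many values need another method. Dense learned linear maps, whose distances are not nonnegative combinations of a few learned weights, also fall outside Theorem 2.

## References

[1] J. Basch, L.J. Guibas, J. Hershberger, Data structures for mobile data, Journal of Algorithms 31 (1999) 1–28.

[2] O. Ben-Eliezer, R. Jayaram, D.P. Woodruff, E. Yogev, A framework for adversarially robust streaming algorithms, in: Proc. PODS, 2020.

[3] C.K. Chow, C.N. Liu, Approximating discrete probability distributions with dependence trees, IEEE Transactions on Information Theory 14 (1968) 462–467.

[4] T. Christiani, A framework for similarity search with space-time tradeoffs using locality-sensitive filtering, in: Proc. SODA, 2017.

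[5] M.B. Cohen, C. Musco, J. Pachocki, Online row sampling, in: Proc. APPROX/RANDOM, 2016.

[6] S. Cost, S. Salzberg, A weighted nearest neighbor algorithm for learning with symbolic features, Machine Learning 10 (1993) 57–78.

[7] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[8] J. Dunagan, S. Vempala, Optimal outlier removal in high-dimensional spaces, Journal of Computer and System Sciences 68 (2004) 335–373.

[9] J. Fox, M. Kwan, H. Spink, Geometric and o-minimal Littlewood–Offord problems, Annals of Probability 51 (2023).

[10] P. Indyk, R. Motwani, Approximate nearest neighbors: towards removing the curse of dimensionality, in: Proc. STOC, 1998, pp. 604–613.

[11] P. Jain, B. Kulis, I.S. Dhillon, K. Grauman, Online metric learning and fast similarity search, in: Proc. NIPS, 2008.

[12] S. Kasif, S. Salzberg, D. Waltz, J. Rachlin, D.W. Aha, A probabilistic framework for memory-based reasoning, Artificial Intelligence 104 (1998) 287–311.

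[13] A. La, H. Le, Dynamic locality sensitive orderings in doubling metrics, arXiv:2408.14617, 2024.

[14] Z. Liu, B. Radunović, M. Vojnović, Continuous distributed counting for non-monotonic streams, in: Proc. PODS, 2012.

[15] D. Micci-Barreca, A preprocessing scheme for high-cardinality categorical attributes in classification and prediction problems, SIGKDD Explorations 3 (2001) 27–32.

[16] K. Mulmuley, Computational Geometry: An Introduction Through Randomized Algorithms, Prentice Hall, 1994.

[17] L. Qin, A. Reddy, Z. Song, Online adaptive Mahalanobis distance estimation, arXiv:2309.01030, 2023.

[18] Yu.M. Shtarkov, Universal sequential coding of single messages, Problems of Information Transmission 23 (1987).

[19] C. Stanfill, D. Waltz, Toward memory-based reasoning, Communications of the ACM 29 (1986) 1213–1228.

[20] T. Tao, V. Vu, Additive Combinatorics, Cambridge University Press, 2006.

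[21] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, Transactions of the American Mathematical Society 133 (1968) 167–178.

[22] A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, Journal of the American Mathematical Society 9 (1996) 1051–1094.

[23] R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, Theoretical Computer Science 348 (2005) 357–365.

[24] Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Mathematics 1834, Springer, 2004.
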